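# The travelling salesman problem with positional consistency constraints and random costs: A phase transition in the number of consistent nodes

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *Consistent Travelling Salesman Problem* (CTSP) with positional constraints, a node shared by several routes must have the same position in all of them. We ask how many such nodes a random instance can afford. We consider a fixed number $m\ge2$ of routes, each with $n$ nodes of its own, $k$ nodes common to all routes, and independent, asymmetric, exponential arc costs of mean 1. Without consistency, the optimal cost per route tends to $\pi^2/6$. We show that consistency leaves this limit unchanged if $k=o(n/\log n)$, and doubles it if $n/\log n\ll k\ll n^{(m+1)/2}$. For $k\sim cn/\log n$ we determine the limit exactly, and it lies strictly between the two values. Where the cost doubles, the linear programming gap of the Picard and Queyranne model tends to 50%, even if all inequalities valid for single routes are added. We also find the limit for every feasible consistency configuration whose classes of clients have comparable sizes.

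**Keywords** Travelling salesman problem · Positional consistency · Random assignment problem · Phase transition

## 1 Introduction

When several workers must perform some tasks together, their routes cannot be planned separately. [Gouveia et al., 2023] modelled this situation, for the staff of a health centre, as a travelling salesman problem in which shared clients, called *consistent nodes*, occupy the same position in all their routes. They compared several formulations, in part on instances with independent random costs in which 12.5% or 25% of the clients are consistent. A matheuristic was proposed in [Gouveia et al., 2025]. As far as we know, nobody has asked how the optimal cost of a random instance depends on the number of consistent nodes.

A single route is well understood. With independent asymmetric costs, an optimal assignment can be patched into a tour at negligible cost [Karp, 1979], and its value tends to $\zeta(2)=\pi^2/6$ [Aldous, 2001]. A constraint on the colours of the arcs is studied in [Bennett et al., 2026]. The work closest to ours is [Frieze and Pegden, 2023]. It shows that a random graph just above the Hamiltonicity threshold has a Hamilton cycle visiting slightly more than $n/\log n$ given vertices in a given order. That result concerns the existence of one cycle, without costs or positions.

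In this paper we find the threshold at which consistency starts to cost, and the limiting cost throughout the transition. Routes can agree on what follows a consistent node in two ways. They can all take the same arc to another consistent node, or they can separate and meet again after the same number of steps. It turns out that each such meeting uses up a factor $n^{m-1}$ in the number of cheap choices. Since there are only $e^{O(n)}$ cheap choices, at most $O(n/\log n)$ meetings are affordable. The main work is to show that this counting bound is attained, including its constant.

Section 2 defines the instances and states the main theorem, which is proved in Section 3. Section 4 treats other consistency configurations, linear programming relaxations and uniform costs. Section 5 gives the conclusions, and the Appendix proves the facts that we need about assignments.

## 2 Problem definition and the random instances

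Each of $m$ routes leaves the depot, visits a given set of clients and returns. Every client receives one position, between 1 and the number of clients of the largest route. The clients of a route must have distinct, consecutive positions, and are visited in that order. An arc is paid once by each route that uses it, and $OPT$ denotes the minimum total cost.

The arc costs $C_{ij}$ are independent exponential variables of mean 1. Except in Section 4.1, route $l$ visits $R\cup F_l$, where:

- $R$ consists of the depot and the consistent nodes, and $|R|=k$;
- $F_1,\dots,F_m$ are disjoint sets of $n$ *free* nodes.

We fix $m\ge2$ and let $n\to\infty$. Limits of random variables are in probability, and "whp" means with probability tending to 1.

A *link* from $i\in R$ to $i'\in R$ consists of $m$ paths from $i$ to $i'$ with the same positive number of interior nodes, those of the $l$th path lying in $F_l$. A feasible solution is then a cyclic order of $R$ in which consecutive nodes are joined by a *direct arc* or by a link, with every free node used once.

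The answer involves two functions of an $N\times N$ matrix of independent exponential costs. A *matching* is a set of entries in distinct rows and columns, and an *assignment* is a matching of size $N$. When rows and columns are nodes, we add dummy diagonal entries.

First, for $0\le\theta\le1$, the minimum cost of a matching of size $\lfloor\theta N\rfloor$ tends to

$$\psi(\theta)=\int_0^\theta\frac{2}{2-x}\log\frac1{1-x}\,dx,\qquad \psi(1)=\zeta(2).\tag{2.1}$$

For the mean, this follows from the exact formula of [Linusson and Wästlund, 2004] and [Nair et al., 2005]. Concentration for $\theta=1$ is due to [Talagrand, 1995]. It extends to $\theta<1$ because the largest size of a matching within a given budget has variance $O(N)$, by the Efron–Stein inequality applied to the rows. By monotonicity, the convergence is uniform in $\theta$.

The second function measures how many cheap assignments there are. For $\beta>0$ and $a\in\mathbb R$, let

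$$Z_N(\beta,a)=\sum_{\text{matchings }M}e^{a|M|-\beta N C(M)}.$$

Let $Y_{\beta,a}\in[0,1]$ solve the distributional equation

$$Y\overset{d}{=}\Big(1+\sum_{i\ge1}e^{a-\beta\xi_i}Y_i\Big)^{-1},\tag{2.2}$$

where $(\xi_i)$ is a unit Poisson process on $[0,\infty)$ and the $Y_i$ are independent copies of $Y$. Put

$$G(\beta,a)=\int_{-\infty}^a(1-\mathbb EY_{\beta,b})\,db,\qquad \Gamma(s)=\sup_{\beta>0,\ a\in\mathbb R}\frac{s+a-G(\beta,a)}{\beta}.\tag{2.3}$$

**Proposition 2.1.** *Equation (2.2) has a unique solution in law, $G$ is continuously differentiable, and $N^{-1}\log Z_N\to G$. For $s\ge0$, the cost of the $\lceil e^{sN}\rceil$th cheapest assignment tends to $\Gamma(s)$. The function $\Gamma$ is finite, continuous, convex and unbounded, and $\Gamma(s)>\Gamma(0)=\zeta(2)$ for $s>0$.*

The free energy of random assignments is studied in [Mézard and Parisi, 1985], [Talagrand, 2003] and [Shkrob, 2026]. We claim no novelty for Proposition 2.1 and prove it in the Appendix for completeness. Our main result is the following.

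**Theorem 2.1.** *(a) If $k\log n/n\to c\in[0,\infty)$, then*

$$\frac{OPT}{m}\to\Phi_m(c):=\min_{0\le\theta\le1}\Big\{\psi(\theta)+\Gamma\Big(\frac{m-1}{m}\,c\,(1-\theta)\Big)\Big\}.$$

*(b) If $k\log n/n\to\infty$ and $k=o(n^{(m+1)/2})$, then $OPT/m\to2\zeta(2)$. This limit is attained by solutions that visit all nodes of $R$ consecutively.*

Here $\theta$ is the proportion of $R$ that is left by a direct arc. Proposition 2.1 gives $\Phi_m(0)=\zeta(2)<\Phi_m(c)$ for $c>0$, and $\Phi_m(c)\to2\zeta(2)$ as $c\to\infty$. Since $\psi$ has infinite slope at 1 and $\Gamma$ has finite slope at 0, we also have $\Phi_m(c)<2\zeta(2)$.

## 3 Bounds on the optimal cost

### 3.1 Splitting and patching

If $C^0,\dots,C^d$ are independent copies of the costs and $0<\lambda<1/d$, then

$$\min\{C^0/(1-d\lambda),\ C^1/\lambda,\dots,C^d/\lambda\}\tag{3.1}$$

has the law of $C$. Splitting of this kind goes back to [Walkup, 1979]. A construction may therefore use a *main* copy and a bounded number of *fresh* copies. If it spends $x+o(1)$ on the main copy and arbitrarily little on the fresh ones, letting $\lambda\to0$ gives the bound $x+o(1)$ for $C$.

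The next lemma is a variant of Karp's patching that tolerates a linear number of paths.

**Lemma 3.1.** *Let a set $V$ of $N$ nodes be partitioned, independently of the costs, into $r\le N/1000$ directed paths, single nodes being allowed. Let $i,i'\notin V$, possibly with $i=i'$. There is a path from $i$ to $i'$ with interior $V$ that omits at most $r+2$ of the given arcs, and whose new arcs have expected cost $O(\sqrt{r/N})$.*

*Proof.* We split the costs into two copies, one for each stage, and write $u^+$ for the successor of $u$.

Suppose that $j\ge2$ paths remain. Let $e$ be the last node of a shortest one and put $t=\lceil\sqrt{N/j}\rceil$. Call $u$ *eligible* if it lies on another path, is not last, and its outgoing costs have not been examined. Examine the arcs leaving $e$ and select the $t$ eligible nodes with smallest $C_{eu^+}$. Examine their outgoing arcs, and take the cheapest arc $(u,v)$ from a selected node to the first node of a path not containing it. Replacing $(u,u^+)$ by $(e,u^+)$ and $(u,v)$ leaves $j-1$ paths.

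At most $2\sqrt{rN}+2r$ nodes are ever examined, so at least $N/3$ are always eligible. The current last nodes are always unexamined. The step therefore has expected cost $O(t/N)+1/(t(j-1))=O((jN)^{-1/2})$, and these terms sum to $O(\sqrt{r/N})$.

One path $v\cdots u\,u^+\cdots w\,w^+\cdots e$ now remains. Replace it by

$$i,\quad w^+\cdots e,\quad u^+\cdots w,\quad v\cdots u,\quad i'.$$

Choose $u$ in the first half to minimise $C_{eu^+}+C_{ui'}$, and $w\ne e$ in the second half to minimise $C_{iw^+}+C_{wv}$. Each minimum is over at least $N/4$ independent sums of two exponentials, so it has mean $O(N^{-1/2})$. □

With dummy nodes $i,i'$, the lemma gives a Hamilton path of $V$. An optimal assignment is a uniform random permutation, with $O(\log N)$ cycles in expectation. Cutting these cycles and patching with a fresh copy gives a spanning path with prescribed ends, or a Hamilton cycle, of cost $\zeta(2)+o(1)$.

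This proves the upper bound in Theorem 2.1(b). Take such a path through $R$, and join its last node to its first through each $F_l$.

### 3.2 The lower bound

Since $2\zeta(2)<4$, we need only consider solutions of cost at most $4m$. Suppose that such a solution has $K$ links. Its arcs inside $F_l$ form $K$ paths, and hence a matching $M_l$ of size $n-K$. A further $2mK$ distinct arcs attach these paths to $R$.

Given $M_1,\dots,M_m$, the attaching arcs are determined by the $K$ tails and $K$ heads of the links, their pairing, and a bijection between paths and links in each route. A sum of $j$ independent costs is at most $y$ with probability at most $y^j/j!$. The expected number of ways to attach at cost at most $4m$ is thus at most

$$\binom kK^2(K!)^{m+1}\frac{(4m)^{2mK}}{(2mK)!}\le\Lambda_K:=\Big(\frac{\kappa k^2}{K^{m+1}}\Big)^K,\qquad\kappa=e^2(2e)^{2m}.$$

Condition on the costs inside the sets $F_l$, and let $Z^l$ be the value of $Z_n(\beta,a)$ on $F_l$. Give each choice of matchings and affordable attaching arcs the weight $\exp(-\beta n\sum_lC(M_l))$. The total weight has conditional mean at most $\Lambda_K\prod_le^{-a(n-K)}Z^l$. By Markov's inequality, whp it is at most $n^2$ times this bound for every $K\le n$. Hence, for fixed $(\beta,a)$, whp all the solutions considered satisfy

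$$\beta n\sum_lC(M_l)\ge K\log\frac{K^{m+1}}{\kappa k^2}+ma(n-K)-mnG(\beta,a)-o(n).\tag{3.2}$$

**Case (a).** Uniformly in $K\le k=O(n/\log n)$, the first term on the right is $(m-1)K\log n+o(n)$. On a bounded interval, finitely many pairs $(\beta,a)$ approximate the supremum in (2.3) uniformly. With $\theta=1-K/k$ we obtain

$$\frac1m\sum_lC(M_l)\ge\Gamma\Big(\frac{m-1}m\,c\,(1-\theta)\Big)-o(1).$$

For $c=0$ this suffices. For $c>0$, the direct arcs form a matching of size $\theta k$ on $R$, for which every route pays at least $\psi(\theta)-o(1)$.

**Case (b).** Taking $\beta=1$ and $a=0$ in (3.2) gives $K\log(K^{m+1}/\kappa k^2)\le O(n)$. Suppose that $K\ge\varepsilon\min\{k,n\}$ for a fixed $\varepsilon>0$. If $k\le n$, the left side has order at least $k\log k\gg n$. If $k>n$, it is at least $\varepsilon n\log((\varepsilon n)^{m+1}/\kappa k^2)\gg n$. Both are impossible, so $K=o(\min\{k,n\})$. By (2.1), every route pays at least $\zeta(2)-o(1)$ inside $R$, and as much inside $F_l$.

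### 3.3 The construction of links

Suppose that $R$ is partitioned into $K$ directed paths, called *blocks*, independently of the arcs that meet free nodes. A *partial solution* consists of:

- links with disjoint interiors that join the blocks, end to start, into disjoint open *chains*;
- a partition of the remaining nodes of each $F_l$ into *loose paths*.

Its cost is that of its links and loose paths. Its *defect* is the number of chains divided by $K$, plus the number of loose paths divided by $n$.

**Proposition 3.1.** *Let $0<\gamma\le1$ and $s>0$. Suppose that $K\ge n^{3/5}$, that $n^{m(1-\gamma)}=o(K)$, and that $\limsup\gamma K\log n/n<s$. For every $\eta>0$, whp there is a partial solution with cost at most $m\Gamma(s)+\eta$ and defect at most $\eta$.*

The proof has three steps: i) each route draws one of $e^{sn}$ cheap assignments, and we divide the information in this choice into $K$ portions of size $\gamma\log n$; ii) each portion produces a path whose last node is hard to predict; iii) this freedom lets the $m$ paths end close to a common block.

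Fix small $\lambda,\delta>0$ and use (3.1) with $d=2$. In each $F_l$, set aside two *layers* of $B=\lceil n/(\log n)^{1/10}\rceil$ nodes. The other $N=n-2B$ nodes form the *pool*. Note that $K=O(n/\log n)=o(B)$. We omit $l$ when discussing one route.

On the pool, write $C^0_{v,\pi(b)}=A_{vb}$. Here $A$ is an exponential matrix whose columns are abstract *labels*, and $\pi$ is an independent uniform bijection from labels to pool nodes. Let $\mu$ be the uniform law on the $\lceil e^{sN}\rceil$ cheapest assignments of $A$, and draw $\sigma$ from $\mu$.

Whp all these assignments cost at most $x=\Gamma(s)+\lambda$. By Chebyshev's inequality, whp also $\sum_{v,b}(1+NA_{vb})^{-2}\le2N$. We condition on these two events in every route.

#### 3.3.1 Dividing the information

Let $w_1,\dots,w_N$ be a uniform ordering of the pool, independent of $(A,\sigma)$. Put $g=\lfloor\sqrt{\log n}\rfloor$ and

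$$I_t=-\log\mu\big(\sigma(w_t)\mid\sigma(w_1),\dots,\sigma(w_{t-1})\big).$$

**Lemma 3.2.** *There are a constant $\varepsilon>0$ and $K$ deterministic disjoint intervals $[t_j,t'_j]\subseteq[1,(1-\varepsilon)N]$, of length $O(\log n)$, with the following property. With probability bounded away from zero, all but $\delta K$ of them satisfy*

$$\sum_{t_j\le t<t'_j-g}I_t\ge\gamma\log n.\tag{3.3}$$

We call these intervals *windows* and number them in increasing order.

*Proof.* Let $\mathcal F_t$ be generated by $A$ and the pairs $(w_i,\sigma(w_i))$ with $i<t$. Then $h_t=\mathbb E[I_t\mid\mathcal F_t]$ is the average conditional entropy of $\sigma(v)$ over the remaining nodes $v$. Conditioning does not increase entropy on average, so $(h_t)$ is a supermartingale. This use of a random order comes from pinning arguments, as in [Montanari, 2008].

For a node $v$ and a law $(p_b)$ on labels, put $z_b=(1+NA_{vb})^{-2}$. We have $\log(1/p_b)\le2\log(1+NA_{vb})+\log^+(z_b/p_b)$. Since $(\log^+y)^2\le y$,

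$$\sum_bp_b\log^2p_b\le8\sum_bp_b(1+NA_{vb})+2\sum_bz_b.$$

Averaging over the remaining nodes gives

$$\mathbb E[I_t^2\mid\mathcal F_t]\le\frac{(8x+12)N}{N-t+1}.\tag{3.4}$$

Choose $s'<s$ and $\alpha>0$ with $(1+\alpha)\limsup\gamma K\log n/n<s'-2\alpha$. We have $\sum_tI_t\ge sN$, and by (3.4) the last $\varepsilon N$ terms have expected sum $O(\sqrt\varepsilon N)$. Fix $\varepsilon$ so small that $\sum_{t\le T}I_t\ge s'N$ with probability at least $3/4$, where $T=\lfloor(1-\varepsilon)N\rfloor$. For $t\le T$, (3.4) bounds $h_t$ by a constant $\bar h$.

Divide $[1,T]$ into a large constant number $q$ of nearly equal periods. Since $\bar h-h_t$ is a nonnegative submartingale, for $t_0\le t\le T$ we have

$$\mathbb E(h_t-h_{t_0})^2\le\mathbb E(\bar h-h_t)^2-\mathbb E(\bar h-h_{t_0})^2.$$

Let $f_t$ be the value of $h$ at the start of the period of $t$, rounded down to a multiple of $q^{-1/2}$. Telescoping over the periods and using the Cauchy–Schwarz inequality gives $\mathbb E\sum_{t\le T}|h_t-f_t|=O(N/\sqrt q)$.

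The step function $f$ has a bounded number of possible values. We may therefore fix a *deterministic* $f$ such that, with probability bounded away from zero,

$$\sum_{t\le T}I_t\ge s'N\quad\text{and}\quad\sum_{t\le T}|h_t-f_t|=O(N/\sqrt q).\tag{3.5}$$

By (3.4), the martingale sum $\sum_{t\le T}(I_t-h_t)$ is $o(N)$ whp. Thus $\sum_tf_t\ge(s'-\alpha)N$ if $q$ is large.

Fill every period in which $f\ge\alpha$ with windows of $\lceil(1+\alpha)\gamma\log n/f\rceil+g+1$ indices. The number of windows is at least

$$(1-o(1))\frac{(s'-2\alpha)N}{(1+\alpha)\gamma\log n}\ge K.$$

If (3.3) fails, then $\sum|h_t-f_t|$ or $|\sum(I_t-h_t)|$, taken over the same range, exceeds $\frac12\alpha\gamma\log n$. Under (3.5), the first alternative affects a proportion $O(q^{-1/2})$ of the windows. The second has probability $O(1/\log n)$ for each window, by (3.4) and Chebyshev's inequality.

So, for large $q$, at most a proportion $\delta/2$ of the windows fail, with probability bounded away from zero. A random selection of $K$ windows then contains at most $\delta K$ failures with conditional probability at least $1/2$. Some fixed selection does at least as well. □

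#### 3.3.2 A walk through the pool

Order the blocks uniformly at random as $i_1,\dots,i_K$, and keep the first $J=\lfloor(1-\delta)K\rfloor$ windows. In each route, define distinct pool nodes $v_1,\dots,v_T$ as follows:

- If $t=t_j$ with $j\le J$, then $v_t$ is the unvisited pool node that is cheapest to reach in $C^1$ from the last node of $i_j$. We call this a *start*. If $t_1>1$, then $v_1$ is chosen uniformly.
- Otherwise $v_t=\pi(\sigma(v_{t-1}))$, provided that this node is unvisited.
- If it is visited, $v_t$ is the unvisited pool node that is cheapest to reach in $C^1$ from $v_{t-1}$. We call this a *jump*.

No value of $\pi$ and no row of $C^1$ is consulted twice. Consider the visited nodes that have not yet been revealed as values of $\pi$. A start adds one such node, and a jump replaces one by another. Their number is therefore deterministic and at most $J+1$.

It follows that, given $A$, $\sigma$, the order of the blocks and the past, each step is a jump with a deterministic probability $O(K/n)$. Whether or not it is a jump, the next node is uniform among the unvisited ones. Thus $(v_t)$ is a uniform sequence, and this sequence, the set of jump times and $(A,\sigma)$ are independent. There are $O(K)$ starts and jumps in expectation, with expected total $C^1$-cost $O(K/n)$.

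Consider the nodes $v_t$, $t_j\le t<t'_j$, that are left without a jump. Call window $j$ *rich* if the values of $\sigma$ at these nodes have joint $\mu$-probability at most $n^{-\gamma}$, given its values at $v_1,\dots,v_{t_j-1}$.

Listing these nodes first within each window produces another uniform sequence independent of $(A,\sigma)$, to which Lemma 3.2 applies. A window is rich if it satisfies (3.3) and has at most $g$ jumps. The second condition fails with probability $O(1/g)$.

Let $\omega$ denote $C^1$ together with $A$ and $\pi$ for all routes. Let $e_j=v_{t'_j}$ be the last node of window $j$. Draw $\tilde\sigma$ afresh from $\mu$, conditioned to agree with $\sigma$ on $v_1,\dots,v_{t_j-1}$. Let $\tilde e_j$ be the last node obtained by repeating window $j$ with $\tilde\sigma$ and the same $\omega$.

**Lemma 3.3.** *For any order of the blocks and $j<r\le J$,*

$$\mathbb P(\tilde e_j=e_j,\ \text{window }j\text{ is rich})\le n^{-\gamma}+O\Big(\frac{\log^2n}n\Big),\qquad\mathbb P(\tilde e_j=e_r)=O\Big(\frac{\log^2n}n\Big).$$

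*Proof.* Condition on $A,\sigma,\tilde\sigma$ and on everything consulted up to the choice of $v_{t_j}$. A *query* is the first consultation of a value of $\pi$ or of a row of $C^1$. It returns any given node with conditional probability at most $2/(\varepsilon N)$.

Run the two versions of window $j$ side by side. Let $X$ be the growing set of nodes visited in this window by either version, together with their images under $\sigma^{-1}\tilde\sigma$ and $\tilde\sigma^{-1}\sigma$. Both $|X|$ and the number of queries are $O(\log n)$. Except with probability $O(\log^2n/n)$, no query returns a node already in $X$.

In that case, the row and the labels of each newly reached node have not been consulted. By induction, the two versions can reach the same node only by sharing a query. This requires that they leave the same node, either with the same label or both by a jump. So $\tilde e_j=e_j$ forces them to coincide throughout, with $\tilde\sigma=\sigma$ at every node left without a jump. By the definition of richness, this agreement occurs in a rich window with probability at most $n^{-\gamma}$.

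For the second bound, freeze $X$, which contains $\tilde e_j$, and continue the original walk. Its first visit to $X$ within window $r$ is a start or a step from outside $X$. In both cases the node is returned by a query. Window $r$ makes $O(\log n)$ queries, which gives the bound. □

#### 3.3.3 Closing the links

For each window and route, choose $u_j$ and $u'_j$ uniformly among the unused nodes of the first and second layer. The three arcs

$$e_j\to u_j\to u'_j\to\text{first node of }i_{j+1}$$

are the *closing arcs*. With them, window $j$ becomes a link from $i_j$ to $i_{j+1}$, since it has the same length in every route.

An *outcome* consists of the assignments $\sigma$, the order of the blocks and the chosen layer nodes. Call it *good* if, in every route:

- all but $2\delta K$ of the $J$ windows are rich;
- the numbers of jumps and of cycles of $\pi\sigma$ are at most $n/g$;
- the starts and jumps have total $C^1$-cost at most $1/g$.

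The permutation $\pi\sigma$ is uniform, and the routes are independent given the order of the blocks. By Section 3.3.2, the outcome is good with probability at least a constant $p_0>0$.

Let $p=(\log n)^{9/10}/n$, and let $H$ be the set of arcs with $C^2\le-\log(1-p)$. Each arc is in $H$ independently with probability $p$. We need a good outcome with almost all its closing arcs in $H$.

To find one we use planting [Achlioptas and Coja-Oghlan, 2008], in a sequential version of the argument of [Mossel et al., 2022]. We then amplify a small probability by concentration, as in [Frieze, 1990].

**Lemma 3.4.** *With probability at least $p_0-o(1)$, the pair $(\omega,H)$ admits a good outcome with at most $(6m+1)\delta K$ closing arcs outside $H$.*

*Proof.* Let $D_j$ be the set of closing arcs of window $j$ in those routes where it is rich. The sets $D_j$ are disjoint, and we write $D$ for their union. Let $\mathcal P_j$ record $i_1,\dots,i_j$, the values $\sigma(v_t)$ for $t<t_j$ in all routes, and the layer nodes of earlier windows. Define

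$$\ell_j=p^{-|D_j|}\mathbf 1\{D_j\subseteq H\},\qquad W_j=\mathbb E[\ell_j\mid\omega,H,\mathcal P_j].$$

Let $\mathbb Q$ have density $\prod_j\ell_j$ with respect to $\mathbb P$. Under $\mathbb Q$, the outcome and $\omega$ keep their joint law, and $H$ is the union of $D$ with an independent $p$-random set.

Successive conditioning gives $\mathbb E[\prod_j\ell_j/W_j\mid\omega,H]\le1$, with $0/0=0$. Put $L=\sum_j\log W_j$. For every event $\mathcal B$ determined by $(\omega,H)$, we obtain

$$\mathbb E_{\mathbb Q}\big[\mathbf 1_{\mathcal B}\,e^{-L}\big]\le\mathbb P(\mathcal B).\tag{3.6}$$

**The mean of $W_j$.** Given $(\omega,\mathcal P_j)$, resample window $j$, its layer nodes and the next block, and let $\tilde D_j$ be the resulting set. Averaging over the arcs outside $D$ gives

$$\mathbb E_{\mathbb Q}W_j=\mathbb E\,p^{-|\tilde D_j\cap D|}.$$

The resampled block is $i_{r+1}$, with $r$ uniform in $\{j,\dots,K-1\}$. Given $r$ and the order of the blocks, the expectation factorises over the routes.

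In one route, $D$ consists of node-disjoint paths of three arcs. Each resampled layer node is uniform among at least $B/2$ nodes. Hence a specified resampled arc lies in $D$ with probability at most $2/B$, and two specified arcs do so with probability at most $4/B^2$. All three can lie in $D$ only if, in addition, $r\le J$, window $r$ is rich and $\tilde e_j=e_r$. If $q_r$ is the probability of this last event, the factor of the route is at most

$$1+\frac6{Bp}+\frac{12}{(Bp)^2}+\frac{4q_r}{B^2p^3}.$$

Now $Bp\to\infty$ and $B^2p^3\ge(\log n)^{5/2}/n$. By Lemma 3.3, the factor is $1+o(1)$ for $r>j$, and at most $2n^{1-\gamma}$ for $r=j$. As $K-j\ge\delta K$, uniformly in $j$,

$$\mathbb E_{\mathbb Q}W_j\le1+o(1)+\frac{(2n^{1-\gamma})^m}{\delta K}=1+o(1).$$

Jensen's inequality gives $\mathbb E_{\mathbb Q}L\le o(K)$. By (3.6), the negative part of $L$ has mean at most 1. So $L\le o(K)$ whp under $\mathbb Q$. Using (3.6) again, for events determined by $(\omega,H)$,

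$$\mathbb P(\mathcal B)\le e^{-\Omega(K)}\quad\text{implies}\quad\mathbb Q(\mathcal B)\to0.\tag{3.7}$$

**Return to the original measure.** For fixed $\omega$, let $\chi(H)$ be the largest number of closing arcs in $H$ over all good outcomes, or 0 if there is none. Let $y=\lceil3m(J-2\delta K)\rceil$. Under $\mathbb Q$, a good outcome implies $\chi\ge y$.

Call $\omega$ *favourable* if $\mathbb P(\chi\ge y\mid\omega)\ge e^{-\delta^2K/(24m)}$. Apply (3.7) to the event that $\omega$ is not favourable and $\chi\ge y$. Since $\omega$ has the same law under both measures, it is favourable with probability at least $p_0-o(1)$.

Changing one arc of $H$ changes $\chi$ by at most 1, and $\chi\ge y$ can be certified by $y$ arcs. For such functions, Talagrand's inequality [Alon and Spencer, 2016, Theorem 7.7.1] states that

$$\mathbb P(\chi\le y-d\mid\omega)\,\mathbb P(\chi\ge y\mid\omega)\le e^{-d^2/(4y)}.$$

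Take $d=\delta K$ and note that $y\le3mK$. For favourable $\omega$, whp $\chi>y-\delta K\ge3mJ-(6m+1)\delta K$. □

*Proof of Proposition 3.1.* Take the outcome of Lemma 3.4 and keep the links whose closing arcs all lie in $H$. They leave at most $(6m+2)\delta K+1$ chains.

Delete their nodes from the cycles of $\pi\sigma$, cut each remaining cycle, and treat the unused layer nodes as single paths. This gives $o(n)$ loose paths. The closing arcs cost $O(Kp)=o(1)$, and the starts and jumps also cost $o(1)$. All other arcs belong to the permutations $\pi\sigma$.

So, with probability bounded away from zero, there is a partial solution of cost at most $mx/(1-2\lambda)+o(1)$ and defect at most $(6m+2)\delta+o(1)$. For small $\lambda$ and $\delta$, these bounds are below $m\Gamma(s)+\eta$ and $\eta/2$.

Finally, return to the unconditioned costs. Let $\Delta$ be the least defect of a partial solution of cost at most $m\Gamma(s)+\eta$. The arcs leaving one node are used by at most one link or one loose path. If their costs change, we can dissolve that link into $m$ loose paths, or cut that path. Thus $\Delta$ changes by at most $1/K+m/n$.

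Only $O(n)$ nodes are relevant, so the Efron–Stein inequality gives $\operatorname{Var}\Delta=O(n/K^2)\to0$. Since $\Delta\le\eta/2$ with probability bounded away from zero, $\Delta\le\eta$ whp. □

### 3.4 The upper bound

We now complete the proof of Theorem 2.1(a). By passing to subsequences, it is enough to treat two cases.

**The case $k\ge n^{3/5}$.** If $c=0$, take $\theta=0$, $\gamma=1$ and any $s>0$. If $c>0$, take any $\theta<1$ and $s>\frac{m-1}mc(1-\theta)$, and choose $\gamma\in(\frac{m-1}m,1]$ with $\gamma c(1-\theta)<s$.

On the main copy, take a cheapest matching of size $\lfloor\theta k\rfloor$ in $R$. By symmetry of the columns, it has $O(\log k)$ cycles in expectation. Cutting them gives $K=(1-\theta+o(1))k$ blocks, at cost at most $\psi(\theta)+o(1)$ per route. Apply Proposition 3.1 to these blocks and the main copy.

Dissolve the $\lceil\sqrt\eta K\rceil$ longest links. Each $F_l$ now has at least $\sqrt\eta\,n$ loose nodes, and there are at most $3\sqrt\eta\,k$ chains. Treat the links as arcs of $R$ and use Lemma 3.1, with a fresh copy, to obtain a single chain. Dissolve the links that it omits.

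All routes have the same number of loose nodes, and in each route these lie on at most $\eta n+K$ paths. Lemma 3.1 joins the last node of the chain to its first through these nodes. This is one more link, and it completes a feasible solution.

The expected expenditure on fresh copies is $O(\eta^{1/4})$. Letting $\eta\to0$ gives $OPT/m\le\psi(\theta)+\Gamma(s)+o(1)$ whp. The result follows from the continuity of $\psi$ and $\Gamma$.

**The case $k<n^{3/5}$.** Order $R$ arbitrarily, halve each $F_l$, and put $t=\lceil n^{1/3}\rceil$. We use a fresh copy for each route and consecutive pair $i,i'$ as follows. Among the nodes not selected before, select the $t$ nodes of the first half that are cheapest to reach from $i$, and the $t$ nodes of the second half from which $i'$ is cheapest to reach. Join the two groups by their cheapest arc.

Since $kt=o(n)$, this gives a path of three arcs from $i$ to $i'$ with expected cost $O(t/n+t^{-2})$. No arc is examined twice, so a single fresh copy serves all pairs. The $k-1$ links have expected cost $O(kn^{-2/3})=o(1)$.

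Delete their nodes from an optimal assignment of each $F_l$ in the main copy, and cut the remaining cycles. This leaves $o(n)$ paths, which Lemma 3.1 turns into the last link. The cost per route is $\zeta(2)+o(1)$. □

## 4 Other configurations, relaxations and costs

### 4.1 General consistency configurations

For a set $S$ of routes, the *class* $S$ consists of the clients visited by exactly those routes. Routes may now have different sizes. When the classes are comparable in size, a route pays $\zeta(2)$ for each class that it contains.

**Theorem 4.1.** *Consider feasible instances whose nonempty classes form a fixed family $\mathcal S$, each class having $\Theta(n)$ clients. Then $OPT\to\zeta(2)\sum_{S\in\mathcal S}|S|$.*

*Proof.* **Lower bound.** Let $\nu$ be the number of clients. The *pattern* of a solution lists the classes served in each position. There are $e^{O(\nu)}$ patterns, and at most $\nu!$ solutions with a given pattern. The pattern determines the number $\nu+z\le m\nu$ of distinct arcs used between clients.

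These arcs have total cost at most a constant $y$ with probability at most $y^{\nu+z}/(\nu+z)!$. A union bound shows that whp $z\le o(n)$ in every solution of cost at most $y$.

At most $m$ clients are first in some route, and at most $m$ are last. Hence all but $o(n)$ clients are neither, and have exactly one incoming and one outgoing arc. Two such clients joined by an arc belong to the same routes. Each class $S$ therefore contains a matching that misses only $o(n)$ of its rows and is paid $|S|$ times. Now apply (2.1).

**Upper bound.** Divide a feasible pattern into at most $2m$ periods, in each of which the set of active routes is constant. Positions within a period can be permuted freely. We may thus assume that the pattern has a bounded number of *runs*, each serving the same classes in all its positions. Along a subsequence, the list of runs is fixed and each length is constant or tends to infinity.

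Call a slot (a position and a class served in it) *outer* if it lies in a bounded run or at an end of its run. There are boundedly many outer slots. Take $\lfloor\sqrt n\rfloor$ disjoint ways of filling them with clients. With a fresh copy, choose the one that minimises the cost of the required arcs among these slots and the depot. This cost tends to 0.

In each class, take a Hamilton path of cost $\zeta(2)+o(1)$ through the other clients. Cut it into pieces of the lengths required by the long runs. Lemma 3.1, with $r=1$, joins each piece to its two outer clients at cost $o(1)$. □

For example, variant v2 of [Gouveia et al., 2023] has five routes, five classes of free nodes, one class shared by all routes and one shared by three. The limit is $13\zeta(2)$, against $5\zeta(2)$ without consistency.

### 4.2 Linear programming relaxations

We return to the instances of Section 2. Let $LP^*$ be the least cost when each route is a convex combination of tours, and each consistent node has the same distribution of positions in all routes. This is the relaxation of the Picard and Queyranne model PQ of [Gouveia et al., 2023], with all inequalities valid for single routes added.

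**Theorem 4.2.** *For any $k=k(n)$, both $LP(PQ)/m$ and $LP^*/m$ tend to $\zeta(2)$. Their relative gaps tend to $1-\zeta(2)/\Phi_m(c)$ in case (a) of Theorem 2.1, and to $1/2$ in case (b).*

*Proof.* The assignment constraints give $LP^*\ge LP(PQ)\ge m\zeta(2)-o(1)$.

For the reverse bound, build in each route two disjoint paths of $\lceil\sqrt n\rceil$ free nodes, by the nearest neighbour rule on a fresh copy. They cost $o(1)$. Take a Hamilton cycle of cost $\zeta(2)+o(1)$ through the other clients.

For each arc $(i,i')$ of this cycle, form a tour by deleting that arc and applying Lemma 3.1 twice. Join the depot to $i'$ through the nodes of the first short path, and $i$ to the depot through those of the second. The uniform average of these tours costs $\zeta(2)+o(1)$. Under it, every consistent node is uniformly distributed over the same positions in all routes. □

The relaxation of the aggregated model APQ is no stronger than that of PQ [Gouveia et al., 2023], so its gap is at least as large.

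### 4.3 Uniform costs

Theorems 2.1, 4.1 and 4.2 also hold for costs $U=1-e^{-C}$, which are uniform on $[0,1]$. The upper bounds carry over because $U\le C$. The lower bounds use three facts:

- The estimate $y^j/j!$ holds for uniform variables as well.
- A matching of bounded cost has $O(1)$ entries with $U>\varepsilon$, and $U\ge(1-\varepsilon)C$ on the others. This preserves (2.1).
- Since $e^{-\beta NU}\le e^{-(1-\varepsilon)\beta NC}+e^{-\varepsilon\beta N}$, the sum $Z_N(\beta,a)$ for $U$ is at most $1+o(1)$ times $Z_N((1-\varepsilon)\beta,a)$ for $C$.

For costs uniform on another interval, such as $[10,14]$, the results apply after subtracting the minimum arc cost and rescaling.

## 5 Conclusions

With independent asymmetric costs and consistent nodes shared by all routes, the effect of positional consistency appears at the scale $n/\log n$. A vanishing proportion of consistent nodes is enough to double the optimal cost. For any fixed proportion strictly between 0 and 1, it is asymptotically optimal to perform all joint tasks consecutively. Inequalities that concern one route at a time, such as subtour elimination constraints, recover none of the increase in the limit.

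These statements are asymptotic and give no estimate for instances with a few dozen nodes. Our construction inside the transition proves existence and is not an efficient algorithm. We have not treated symmetric costs, or values of $k$ of order $n^{(m+1)/2}$ and above.

## References

[Achlioptas and Coja-Oghlan, 2008] Achlioptas, D. and Coja-Oghlan, A. (2008). Algorithmic barriers from phase transitions. *Proceedings of the 49th FOCS*, 793–802.

[Aldous, 2001] Aldous, D. J. (2001). The ζ(2) limit in the random assignment problem. *Random Structures & Algorithms*, 18:381–418.

[Alon and Spencer, 2016] Alon, N. and Spencer, J. H. (2016). *The Probabilistic Method*, 4th edition. Wiley.

[Bennett et al., 2026] Bennett, P., Frieze, A., and Pegden, W. (2026). Expected cost in combinatorial optimization under color constraints. arXiv:2608.03608.

[Bordenave et al., 2013] Bordenave, C., Lelarge, M., and Salez, J. (2013). Matchings on infinite graphs. *Probability Theory and Related Fields*, 157:183–208.

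[Frieze, 1990] Frieze, A. (1990). On the independence number of random graphs. *Discrete Mathematics*, 81:171–175.

[Frieze and Pegden, 2023] Frieze, A. and Pegden, W. (2023). Sequentially constrained Hamilton cycles in random graphs. arXiv:2305.00880.

[Gouveia et al., 2023] Gouveia, L., Paias, A., and Ponte, M. (2023). The travelling salesman problem with positional consistency constraints: An application to healthcare services. *European Journal of Operational Research*, 308(3):960–989.

[Gouveia et al., 2025] Gouveia, L., Paias, A., and Ponte, M. (2025). A matheuristic for the traveling salesman problem with positional consistency constraints. *International Transactions in Operational Research*, doi:10.1111/itor.70125.

[Heilmann and Lieb, 1972] Heilmann, O. J. and Lieb, E. H. (1972). Theory of monomer-dimer systems. *Communications in Mathematical Physics*, 25:190–232.

[Karp, 1979] Karp, R. M. (1979). A patching algorithm for the nonsymmetric traveling-salesman problem. *SIAM Journal on Computing*, 8:561–573.

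[Linusson and Wästlund, 2004] Linusson, S. and Wästlund, J. (2004). A proof of Parisi's conjecture on the random assignment problem. *Probability Theory and Related Fields*, 128:419–440.

[Mézard and Parisi, 1985] Mézard, M. and Parisi, G. (1985). Replicas and optimization. *Journal de Physique Lettres*, 46:771–778.

[Montanari, 2008] Montanari, A. (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19:385–403.

[Mossel et al., 2022] Mossel, E., Niles-Weed, J., Sun, N., and Zadik, I. (2022). A second moment proof of the spread lemma. arXiv:2209.11347.

[Nair et al., 2005] Nair, C., Prabhakar, B., and Sharma, M. (2005). Proofs of the Parisi and Coppersmith–Sorkin random assignment conjectures. *Random Structures & Algorithms*, 27:413–444.

[Shkrob, 2026] Shkrob, J. (2026). Free energy of the bipartite random assignment problem. arXiv:2611.30801.

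[Talagrand, 1995] Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 81:73–205.

[Talagrand, 2003] Talagrand, M. (2003). An assignment problem at high temperature. *Annals of Probability*, 31:818–848.

[Walkup, 1979] Walkup, D. W. (1979). On the expected value of a random assignment problem. *SIAM Journal on Computing*, 8:440–442.

## Appendix: Proof of Proposition 2.1

**The limit of $Z_N$.** We follow the standard treatment of the monomer–dimer model; see [Heilmann and Lieb, 1972] and [Bordenave et al., 2013].

The map on laws defined by (2.2) reverses the stochastic order. Started from the constant 1, its even and odd iterates converge to laws $Y^+\ge Y^-$. The map exchanges these laws, and they bracket every solution. Write $w=e^{a-\beta\xi}$. With $Y^+$ and $Y^-$ independent, the Mecke formula for Poisson processes gives

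$$1-\mathbb EY^\pm=\int_0^\infty\mathbb E\frac{wY^+Y^-}{1+wY^+Y^-}\,d\xi.\tag{A.1}$$

The means agree, so the laws agree. The solution is thus unique and, by compactness, continuous in $(\beta,a)$.

View the matrix as a bipartite graph $\mathcal G$ with weights $w_{uv}=e^{a-\beta NC_{uv}}$. The ratios $y_{\mathcal G}(v)=Z(\mathcal G-v)/Z(\mathcal G)$ satisfy

$$y_{\mathcal G}(v)=\Big(1+\sum_uw_{uv}\,y_{\mathcal G-v}(u)\Big)^{-1}.$$

Unrolling this recursion to a fixed depth, with final values 0 or 1, brackets $y_{\mathcal G}(v)$. Edges with $NC>r$ have expected total weight at most $e^{a-\beta r}/\beta$ at a vertex. The graph of the other edges converges locally to a Poisson tree, independently around two given vertices.

Let $N$, then $r$, then the depth tend to infinity. For an edge $e=uv$, the product $q=y_{\mathcal G-e}(u)\,y_{\mathcal G-u}(v)$ converges in law to $YY'$, where $Y,Y'$ are independent solutions of (2.2).

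A matching drawn with probability proportional to its weight contains $e$ with probability $w_eq/(1+w_eq)$. By dominated convergence, the derivatives of $N^{-1}\mathbb E\log Z_N$ in $a$ and $\beta$ tend to $\rho$ and $-u$, where, using (A.1),

$$\rho=1-\mathbb EY,\qquad u=\int_0^\infty\xi\,\mathbb E\frac{wYY'}{1+wYY'}\,d\xi.$$

Both limits are continuous, and the derivatives are bounded in absolute value by $e^a/\beta$ and $e^a/\beta^2$. Integration shows that $N^{-1}\mathbb E\log Z_N\to G$, and that $G$ has these partial derivatives.

Deleting a row changes $\log Z_N$ by at most the total weight of that row. The Efron–Stein inequality then gives $\operatorname{Var}\log Z_N=O(N)$, so $N^{-1}\log Z_N\to G$.

Since $G$ is differentiable, Chernoff's bound shows that the weighted matching has size $(\rho+o(1))N$ and cost $u+o(1)$ whp. There are therefore whp $e^{(S+o(1))N}$ matchings of this size and cost, where

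$$S=G-a\rho+\beta u.$$

**The lower bound and finiteness.** If $e^{sN}$ assignments cost at most $x$, then $Z_N\ge e^{(s+a-\beta x)N}$. Hence $x\ge(s+a-G)/\beta-o(1)$ for all $(\beta,a)$, which is the required lower bound. In particular, $\varphi(\beta):=\inf_a(G(\beta,a)-a)\ge-\beta\zeta(2)$.

For $\beta<1$, write $C=\min\{C'/\beta,C''/(1-\beta)\}$. By lack of memory, $\mathbb E[e^{-NC'_e}\mid C]\le\beta+1/N$ for each entry $e$. Given $C$, a fixed assignment thus has $C'$-cost at most 2 with probability at most $e^{2N}(\beta+1/N)^N$.

Whp some assignment has $C'$-cost at most 2, and hence $C$-cost at most $2/\beta$. By the union bound, whp at least $(e^3\beta)^{-N}$ assignments have $C$-cost at most $2/\beta$. So $\varphi(\beta)\ge\log(1/\beta)-5$.

The two bounds on $\varphi$ show that $\Gamma(s)=\sup_\beta(s-\varphi(\beta))/\beta$ is finite. It is convex, nondecreasing and unbounded by its definition, and therefore continuous on $[0,\infty)$.

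**The upper bound.** Fix $s$ and a small $\delta>0$. For $a\ge0$ we have $S\ge\varphi(\beta)+\beta u$. Counting matchings with $Z_N(1,0)$ gives $S\le G(1,0)+u$. Together these yield $u\le\Gamma(0)+(G(1,0)+u)/\beta$.

We can thus choose $\beta_0<\beta_1$ such that, for all $a\ge0$, we have $S\ge s$ at $\beta_0$ and $u\le\Gamma(0)+\delta$ at $\beta_1$. For $\beta\in[\beta_0,\beta_1]$, convexity in $a$ gives

$$a\rho\ge G(\beta,a)-G(\beta,0)\ge a-\beta_1\zeta(2)-G(\beta_0,0).$$

Fix $a$ so large that $\rho\ge1-\delta$ on this interval. Either $S=s$ at some point of the interval, and there $u\le\Gamma(s)$, or $S>s$ at $\beta_1$. In both cases, whp there are at least $e^{(s-o(1))N}$ matchings that miss at most $2\delta N$ rows and cost at most $x=\Gamma(s)+2\delta$.

Take these matchings in the main copy. For each one, delete at most two entries and relabel the columns so that it becomes a system of paths with an isolated node $i$. Lemma 3.1, with $i'=i$, turns it into an assignment. At most $3\delta N$ entries are lost, and the expected fresh cost is $O(\sqrt\delta)$. With probability $1-O(\delta^{1/4})$, at least half of the completions have fresh cost at most $\delta^{1/4}$.

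A matching can be recovered from its completion by specifying the at most $5\delta N$ rows with new entries, and the lost entries. The latter form a matching of size at most $3\delta N$ and cost at most $x$. The expected number of such matchings is at most

$$\sum_{j\le3\delta N}\binom Nj^2x^j=e^{O(\delta\log(1/\delta))N}.\tag{A.2}$$

So there are at least $e^{(s-O(\delta\log(1/\delta)))N}$ distinct cheap completions. Letting $\delta\to0$ and using the continuity of $\Gamma$ proves the upper bound. The case $s=0$ gives $\Gamma(0)=\zeta(2)$.

**Strictness.** Suppose that $\Gamma(s)=\zeta(2)$ for some $s>0$. An assignment is determined by its entries outside the optimal one. By (A.2), for small $\delta$, whp fewer than $e^{sN}$ assignments of cost at most 2 differ from the optimum in at most $\delta N$ rows. So whp some assignment of cost $\zeta(2)+o(1)$ differs from it in more rows. Choose this assignment when it exists, and the optimum otherwise.

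This contradicts [Aldous, 2001, Theorem 4]. That theorem states that assignments differing from the optimum in an expected proportion of rows bounded away from 0 have expected cost bounded away from $\zeta(2)$. □
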